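# Certifying Quantum Umlaut Information: Three-Copy Measurements Are Necessary and Sufficient for Dimension-Free Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational estimate of a correlation measure can lie on either side of the true value. We study lower confidence bounds on the quantum umlaut information $U$ that use independent copies and are valid for every finite-dimensional bipartite state. We show that $e^{-U}$ is an infimum of explicit cubic polynomials in the state, so every trial discriminator gives a valid bound without a generator. For each target state, a suitable target-dependent three-copy measurement certifies the $\varepsilon$-smoothed umlaut information to within $\varepsilon$ from $O(\varepsilon^{-2}\log^4(2/\varepsilon))$ copies, in any dimension. Up to an additive $1/(4N)$, it matches any collective measurement on $N$ copies with a nearly quadratic number of copies. Two-copy measurements do not suffice. For some fully known, well-conditioned targets of local dimension $d$, adaptive two-copy protocols need $\Omega(\sqrt{\log d/\log\log d})$ copies, and for others single-copy protocols need $\Omega(\sqrt d)$. The threshold is also three for the Petz–Rényi mutual information of every order below $1/2$. We do not address how to find the best discriminator efficiently.

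## I. Introduction

An experiment that reports strong correlations between two quantum systems should also bound the probability that the report is an overstatement. Such a bound must hold for whatever state the source actually emits. For large systems, it is useful only if its cost does not grow like that of tomography.

We study this problem for the quantum umlaut information of Girardi et al. [1],
$$U(\rho)=\min_{\sigma_B}D(\rho_A\otimes\sigma_B\Vert\rho_{AB}).$$
This quantity is the optimal error exponent in a test against independent preparations. Its channel version governs the zero-rate reliability of communication with activated non-signalling assistance.

Kim, Ji, and Jeong [2] proposed to estimate it from measurements on one copy at a time. They replace $D$ by the measured relative entropy [3], which gives a quantity $U^M\le U$, and train a discriminator against a generator that prepares $\sigma_B$. They note that the trained value need not bound either quantity, and they leave certified estimates as an open direction.

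Variational methods and error bounds are available for entropies and relative entropies of given states [4–6]. The additional obstacle here is the minimization over $\sigma_B$. A generator that misses the best reference state makes the correlations look stronger than they are, and the best reference depends on the unknown marginal $\rho_A$.

Two-sided estimation cannot be dimension-free, since even testing whether a state is product takes a number of copies polynomial in the dimension [7]. We show that one-sided certification can be, and we determine how many copies must be measured together.

1. **The generator can be removed.** We express $e^{-U}$, with no gap, as an infimum of expectation values on three copies (Theorem III.1).
2. **Three copies suffice.** For every target, a suitably chosen three-copy observable certifies the smoothed umlaut information at a dimension-independent cost (Theorem III.3). Larger joint measurements give at most a nearly quadratic saving, up to a small additive loss (Corollary III.4).
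3. **Three copies are necessary.** One- and two-copy protocols cannot do this, even with adaptivity and a complete description of the target (Theorem IV.1). In particular, no choice of ansatz or optimizer makes the single-copy method of [2] a certificate that is efficient on all states.

The threshold extends to Rényi mutual informations of order below $1/2$ (Theorem V.1).

Several ingredients come from earlier work. One-sided inference about nonlinear functionals goes back to Donoho [8], and our converse bound follows the reasoning of McAllester and Stratos [9]. We use Kosaki's variational formula [10], a version of which underlies the algorithm of Lu and Fang [6]. Multi-copy witnesses were introduced for entanglement by Horodecki [11]. The observation that the optimal discriminator has the same mean on all references $\rho_A\otimes\sigma_B$ is from [2], and it is the reason a quadratic penalty can replace the generator.

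Separations between $k$-copy and larger measurements are known for moments, Weyl expectation values, and pure-state product testing [12–15]. Our Haar-random constructions use the method of [12,13]. The two-copy bound for a known target needs a different construction, built from separable data-hiding states in the spirit of [16].

Section II defines certificates and witnesses. Section III gives the cubic formula and the protocol, Section IV the lower bounds, and Section V the Rényi extension. Section VI discusses limitations. The longer proofs are in the appendices.

## II. Theoretical foundations

### A. Quantum umlaut information

Hilbert spaces are finite-dimensional and logarithms are natural. Operators on a subsystem are extended by the identity.

For $\rho\succ0$, the closed form of [1] reads
$$U(\rho)=-S(\rho_A)-\log\operatorname{Tr}e^{X_B},\qquad X_B=\operatorname{Tr}_A[\rho_A\log\rho],\tag{1}$$
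and the minimizing $\sigma_B$ is proportional to $e^{X_B}$. If the minimizing product state commutes with $\rho$, then $U^M=U$ [2]. Operator monotonicity of the logarithm gives, for states $\omega$ and $\sigma_B$,
$$\omega\ge\tfrac12\,\omega_A\otimes\sigma_B\quad\Longrightarrow\quad U(\omega)\le\log2.\tag{2}$$

**Definition II.1 (Smoothed umlaut information).** For $\varepsilon>0$, let $U^\varepsilon(\rho)$ be the minimum of $U(\omega)$ over states $\omega$ with $\frac12\|\omega-\rho\|_1\le\varepsilon$.

Since $U$ is lower semicontinuous, the minimum exists and $U^\varepsilon(\rho)\uparrow U(\rho)$ as $\varepsilon\downarrow0$.

### B. Certificates

**Definition II.2 (Certificate).** A certificate of level $\delta\in(0,1/3]$ is a measurement on $N$ copies whose output $\widehat L$ satisfies
$$\Pr\nolimits_\omega[\widehat L>U(\omega)]\le\delta\qquad\text{for every state }\omega\text{ on }AB.$$
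It *certifies $u$ on $\rho$* if $\Pr_\rho[\widehat L\ge u]\ge1-\delta$. It is a *$k$-copy certificate* if it proceeds in rounds, measures at most $k$ fresh copies per round, and keeps only classical information between rounds. Measurements may depend on earlier outcomes. Unless specified, $\delta=1/3$.

If a certificate certifies $u$ on $\rho$ and $U(\omega)<u$, the event $\widehat L\ge u$ has probability at least $2/3$ under $\rho$ and at most $1/3$ under $\omega$. All our lower bounds use this fact.

**Proposition II.3 (Converse).** If any certificate on $N$ copies certifies $u$ on $\rho$, then $u\le U^{1/(4N)}(\rho)$.

*Proof.* If $\frac12\|\omega-\rho\|_1\le1/(4N)$, then $\frac12\|\omega^{\otimes N}-\rho^{\otimes N}\|_1\le1/4<1/3$. Hence $U(\omega)\ge u$. ∎

### C. Witnesses

For unnormalized $\xi,\omega\ge0$, put
$$\Psi(\xi,\omega)=\operatorname{Tr}\xi-D(\xi\Vert\omega),\qquad D(\xi\Vert\omega)=\operatorname{Tr}\xi(\log\xi-\log\omega).$$
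Optimizing the trace of $\sigma$ shows that, for any state $\alpha$ on $A$,
$$\max_{\sigma\ge0}\Psi(\alpha\otimes\sigma,\omega)=\exp\Big(-\min_{\sigma\ge0,\ \operatorname{Tr}\sigma=1}D(\alpha\otimes\sigma\Vert\omega)\Big).\tag{3}$$

A pair of Hermitian operators $(H,W)$ on $AB$ is a *witness* if
$$\Psi(\xi,\omega)\le\operatorname{Tr}\omega W-\operatorname{Tr}\xi H\qquad\text{for all }\xi,\omega\ge0.$$
Lowering $H$ preserves this property. The pair $(cI,e^cI)$ is a witness for every real $c$. For a state $\omega$, we write
$$K_\omega=\operatorname{Tr}_A[\omega_AH],$$
which is a Hermitian operator on $B$.

**Lemma II.4.** Let $(H,W)$ be a witness.

1. If $K_\omega\ge0$, then $e^{-U(\omega)}\le\operatorname{Tr}\omega W$.
2. If $W\le\Lambda I$ with $\Lambda>0$, then $H\le(\log\Lambda)I$.
3. If $P$ is a projector and $M=I-P$, then $(MHM,\,MWM+P)$ is a witness.

*Proof.* The first statement follows from (3), and the second by taking $\omega=\xi/\Lambda$. For the third, data processing gives $\Psi(\xi,\omega)\le\Psi(M\xi M,M\omega M)+\Psi(P\xi P,P\omega P)$. Apply $(H,W)$ to the first term and $(0,I)$ to the second. ∎

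Let $\mathcal Z$ be the convex set of bounded measurable operator-valued functions $t\mapsto z_t$ on $(0,\infty)$ with $z_t=O(t)$ at zero and $I-z_t=O(1/t)$ at infinity. Define
$$H_z=-I+\int_0^\infty\Big[\frac I{1+t}-(I-z_t)^\dagger(I-z_t)\Big]\frac{dt}t,\qquad W_z=\int_0^\infty z_tz_t^\dagger\,\frac{dt}{t^2}.$$
In the operator order, $H_z$ is concave in $z$ and $W_z$ is convex.

**Lemma II.5 (Kosaki's formula [10]).** For all $\xi,\omega\ge0$,
$$\Psi(\xi,\omega)=\inf_{z\in\mathcal Z}\{\operatorname{Tr}\omega W_z-\operatorname{Tr}\xi H_z\}.$$

*Proof.* First let $\omega,\xi\succ0$, with eigenpairs $(\omega_i,e_i)$ and $(\xi_j,f_j)$. Put $u_{ij}=\langle e_i|f_j\rangle$ and $z_{ij}=\langle e_i|z_t|f_j\rangle$. The part of the integrand that depends on $z_t$ is
$$\sum_{ij}\big(\xi_j|u_{ij}-z_{ij}|^2+\omega_i|z_{ij}|^2/t\big).$$
It is minimized by $z_{ij}=u_{ij}t\xi_j/(\omega_i+t\xi_j)$, and integration gives the formula. For singular arguments, add $\gamma I$ to both and let $\gamma\downarrow0$, using $\operatorname{Tr}W_z-\operatorname{Tr}H_z\ge\Psi(I,I)>0$. ∎

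The choice $z_t=te^H(I+te^H)^{-1}$ gives $(H_z,W_z)=(H,e^H)$. These *spectral* witnesses are the discriminators of [2,3].

## III. Certification of quantum umlaut information

### A. Variational formulation

Lemma II.4 gives a bound only when $K_\omega\ge0$. This condition involves the unknown marginal, and we cannot afford to check it in operator norm. We instead correct the witness to first order in $K_\omega$ and add a penalty quadratic in $K_\omega$. Both terms can be measured with two extra copies of $A$.

A *discriminator* is a triple $(z,H,\Lambda)$ with $z\in\mathcal Z$, $H=H^\dagger\le H_z$, and $\Lambda\ge\max\{1,\|W_z\|\}$. Write $W=W_z$, $b=\max\{1,\|H\|\}$, and $t_0=1/(2\Lambda)$. Define the following operators on $AB$:
$$V=\frac W\Lambda,\qquad R=\int_0^{t_0}z_t\frac{dt}t,\qquad\bar z=\frac1{t_0}\int_0^{t_0}z_t\,dt,\qquad C=\tfrac12(I-\bar z^\dagger)^{-1}.$$
Appendix A shows that $V,R,C$ are well-defined contractions.

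Let $A_1,A_2$ be the $A$ systems of two further copies. Let $H_i$ denote $H$ acting on $A_iB$, and put $J=\frac12(H_1H_2+H_2H_1)$. Our observable is
$$O=W-2\Lambda(RH_1C^\dagger+CH_1R^\dagger)+4\Lambda\big(13J+VJV+4RJR^\dagger+9CJC^\dagger\big).\tag{4}$$
Its mean
$$F(\omega)=\operatorname{Tr}[O\,(\omega_{AB}\otimes\omega_{A_1}\otimes\omega_{A_2})]$$
is a cubic polynomial in $\omega$.

**Theorem III.1 (Cubic formula).** For every discriminator and every state $\omega$, we have $\|O\|\le113\Lambda b^2$ and
$$e^{-U(\omega)}\le F(\omega)\le\operatorname{Tr}\omega W+4\Lambda\|K_\omega\|+108\Lambda\|K_\omega\|^2.$$
Moreover, $e^{-U(\omega)}=\inf F(\omega)$, where the infimum is over all discriminators.

*Proof sketch.* A perturbation of $z$ cancels $K_\omega$ on the subspace where it is small, and Lemma II.4(3) removes the complementary subspace. The corrected witness is a nonpolynomial function of $\omega$, but it is dominated by the operator obtained from (4) by replacing $H_1$ with $K_\omega$ and $J$ with $K_\omega^2$. The full proof is in Appendix A. ∎

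The next statement supplies good discriminators whose norms are controlled without any assumption on the dimension or spectrum.

**Proposition III.2 (Bounded discriminators).** For every state $\rho$ and $\varepsilon\in(0,1]$, there is a discriminator with
$$K_\rho=0,\qquad\|H\|\le2\log(32/\varepsilon),\qquad\operatorname{Tr}\rho W+\tfrac38\varepsilon\Lambda\le e^{\varepsilon-U^\varepsilon(\rho)}.$$

*Proof sketch.* We minimize $\operatorname{Tr}\rho W$ with a penalty on $\|W\|$ and a lower bound on $H$. The Lagrange multiplier of the penalty is a small positive perturbation of $\rho$, from which we build a nearby state. The full proof is in Appendix B. ∎

### B. Methodology

Fix a discriminator. Measure $O$ on $T$ independent triples of copies, and let $\overline O$ be the average outcome. Output
$$\widehat L=-\log\max\{\overline O+r,0\},\qquad r=113\Lambda b^2\sqrt{2\log(1/\delta)/T}.\tag{5}$$

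**Theorem III.3 (Dimension-free certification).** For every discriminator, (5) is a nonadaptive three-copy certificate of level $\delta$. For every state $\rho$ and $\varepsilon\in(0,1]$, there is a discriminator, depending on $\rho$ and $\varepsilon$, for which (5) certifies $U^\varepsilon(\rho)-\varepsilon$ on $\rho$ with
$$N=O\big(\varepsilon^{-2}\log^4(2/\varepsilon)\log(1/\delta)\big)$$
copies. The implied constant is universal.

*Proof.* By Hoeffding's inequality, each of the events $\overline O<F(\omega)-r$ and $\overline O>F(\omega)+r$ has probability at most $\delta$ under $\omega$. If $\widehat L>U(\omega)$, then $\overline O+r<e^{-U(\omega)}\le F(\omega)$. This proves validity.

Now take the discriminator of Proposition III.2, for which $F(\rho)\le\operatorname{Tr}\rho W$. Choose $T$ so that $2r\le\frac38\varepsilon\Lambda$. The factor $\Lambda$ cancels from this condition, which gives the stated $N=3T$. With probability at least $1-\delta$ under $\rho$,
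$$\overline O+r\le\operatorname{Tr}\rho W+2r\le e^{\varepsilon-U^\varepsilon(\rho)}.\qquad∎$$

Taking $\varepsilon=1/(4N)$ and using Proposition II.3 gives a comparison with unrestricted measurements.

**Corollary III.4.** Suppose that some collective measurement on $N$ copies certifies $u$ on $\rho$. Then a nonadaptive three-copy certificate certifies $u-1/(4N)$ on $\rho$ with $O(N^2\log^4(2N))$ copies.

The power $\varepsilon^{-2}$ in Theorem III.3 is optimal for every fixed full-rank correlated $\rho$, even for collective measurements. Indeed, (1) is smooth near $\rho$, so $U^\varepsilon(\rho)-\varepsilon\ge U(\rho)-O_\rho(\varepsilon)$. Let $\tau$ be the optimal product reference and put $\omega_t=(1-t)\rho+t\tau$. Convexity gives $U(\omega_t)\le(1-t)U(\rho)$, while $D(\omega_t\Vert\rho)=O_\rho(t^2)$. Taking $t$ to be a large multiple of $\varepsilon$ and applying Pinsker's inequality gives $N=\Omega_\rho(\varepsilon^{-2})$.

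For an unknown source, one can train the discriminator on separate copies by minimizing $F$. Poor training can weaken (5) but cannot invalidate it. For a spectral discriminator, $V,R,C$ are functions of $H$, so $O$ is a fixed sum of products of at most four such functions on $AB$, $A_1B$, and $A_2B$.

The extra copies are needed only because the marginal is untrusted. When a channel $\mathcal N$ is probed with a known input, the reference marginal is known and $K$ can be set to zero exactly. Single-copy measurements of $W$ then give a lower confidence bound on $U(\mathcal N)$, by Lemma II.4(1).

## IV. Limits of one- and two-copy measurements

In this section $A$ and $B$ both have dimension $d$.

**Theorem IV.1 (Necessity of three copies).** Fix $u>\log2$.

(a) For every $d\ge2$, there is a state with $U=U^M\ge u$ on which any one-copy certificate needs $N\ge\sqrt{d/6}$ copies to certify a positive value.

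(b) For infinitely many $d$, there is a state with $U=U^M=u$ on which any two-copy certificate needs $N=\Omega(\sqrt{\log d/\log\log d})$ copies to certify a value above $\log2$.

In (a) and (b), the certificate may depend on the state, and the condition number of the state is bounded in terms of $u$. Three-copy certificates certify $U-\varepsilon$ on these states with $O_u(\varepsilon^{-2})$ copies for $\varepsilon\in(0,1]$.

(c) For infinitely many $d$, there is a family of states on all of which one fixed three-copy certificate certifies $u$ with $O_u(1)$ copies. Any two-copy certificate that certifies a value above $\log2$ on the whole family needs $d^{\Omega_u(1)}$ copies.

*Proof sketch.* For (b), the target is a biased eigenvalue mixture of a $\pm1$ observable $G$. An impostor source emits a product state half of the time and compensates in the other half. When $A$ and $B$ come from different copies, $G$ has a positive or negative bias according to which half $B$ came from. These biases cancel on average. A pair of values of $G$ for the same $B$ and two independent $A$ systems would expose them, but a two-copy round supplies only one independent $A$. Data hiding prevents the protocol from storing the other classically.

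Parts (a) and (c) use Haar-random impostors whose one- or two-copy averages match those of the target. The full proof is in Appendix C. ∎

## V. Rényi mutual information

For $s\in(0,1)$, let $Q_s(\xi,\omega)=\operatorname{Tr}\xi^{1-s}\omega^s$. The Petz–Rényi mutual information is
$$I_s(\rho)=\frac1{s-1}\log\max_{\sigma_B}Q_s(\rho_A\otimes\sigma_B,\rho),$$
where $\sigma_B$ ranges over states. For classical–quantum states, $E_s=\frac{1-s}sI_s$ is the Gallager function in the sphere-packing bound [17]. We define certificates and smoothing for $I_s$ as for $U$.

**Theorem V.1.** Fix $s\in(0,1)$.

(a) For every state $\rho$ and $\varepsilon\in(0,1]$, some three-copy certificate of level $\delta$ certifies $I_s^\varepsilon(\rho)-\varepsilon$ on $\rho$ with at most $c_s\varepsilon^{-p_s}\log(1/\delta)$ copies. The constants depend only on $s$.

(b) If $s<1/2$, there are a value $u_s$ and states of unbounded local dimension $d$ on which three-copy certificates certify $u_s$ with $O_s(1)$ copies, whereas two-copy certificates need $\Omega(\sqrt{\log d/\log\log d})$.

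The proof is in Appendix D.

## VI. Concluding remarks

Lower confidence bounds on quantum umlaut information can be made independent of dimension exactly when three copies can be measured together. The resulting bounds concern $U$ itself. They need no generator, and their validity does not depend on the ansatz or on convergence of the training.

The results assume identical independent copies and an accurately implemented observable. Proposition III.2 is an existence statement: the best discriminator may be hard to learn or to implement. We have not optimized the constants.

For a known target, our two-copy lower bound is only polynomial in the number of qubits, and we do not know whether it can be made exponential. We also leave open whether two copies suffice for Rényi orders between $1/2$ and $1$.

## Appendix A: Proof of Theorem III.1

**Norms.** For a scalar function $f$, Cauchy–Schwarz gives
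$$\Big\|\int f(t)z_t\,\frac{dt}t\Big\|^2\le\|W\|\int|f(t)|^2dt.$$
Let $w(t)=t/t_0$ on $(0,t_0]$ and $w(t)=0$ elsewhere. Taking $f=w$ gives $\|\bar z\|^2\le1/6$, so $C$ exists and $\|C\|\le1$. Taking $f$ to be the indicator of $(0,t_0]$ gives $\|R\|^2\le1/2$. Hence $\|O\|\le\Lambda(1+4b+108b^2)\le113\Lambda b^2$.

Fix $\omega$ and write $K=K_\omega$. Averaging $A_1A_2$ in the state $\omega_A\otimes\omega_A$ turns $H_1$ into $K$ and $J$ into $K^2$. Thus $F(\omega)=\operatorname{Tr}\omega\widetilde W$, where
$$\widetilde W=W-2\Lambda(RKC^\dagger+CKR^\dagger)+4\Lambda\big(13K^2+VK^2V+4RK^2R^\dagger+9CK^2C^\dagger\big).$$
This proves the upper bound on $F$.

**Perturbing the witness.** For Hermitian $X$, put $z'_t=z_t+w(t)CX$. Then $z'\in\mathcal Z$. We have
$$\int w\,\frac{dt}t=1,\qquad\int w^2\frac{dt}t=\frac12,\qquad\int w^2\frac{dt}{t^2}=2\Lambda,\qquad\int wz_t\frac{dt}{t^2}=2\Lambda R.$$
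Expanding the definitions and using $(I-\bar z^\dagger)C=I/2$ gives
$$H_{z'}=H_z+X-\tfrac12XC^\dagger CX\ge H+X-\tfrac12X^2,$$
$$W_{z'}=W+E,\qquad E=2\Lambda(RXC^\dagger+CXR^\dagger+CX^2C^\dagger).$$
Therefore $(H+X-\frac12X^2,\,W+E)$ is a witness.

**Cancelling $K$.** Let $P$ be the spectral projector of $K$ for $|k|>1/2$, and let $M=I-P$. Choose $X=x(K)$, where $x(k)=1-\sqrt{1+2k}$ for $|k|\le1/2$ and $x(k)=0$ otherwise. On the first interval, $k+x-x^2/2=0$ and $|x|\le2|k|$. Consequently,
$$\|X\|\le1,\qquad X^2\le4K^2,\qquad|X+K|\le2K^2,\qquad P\le4K^2.\tag{A1}$$
By Lemma II.4(3), the pair
$$H''=M(H+X-\tfrac12X^2)M,\qquad W''=M(W+E)M+P$$
is a witness. Since $X$ and $M$ act on $B$, we have $\operatorname{Tr}_A[\omega_AH'']=M(K+X-\frac12X^2)M=0$. Lemma II.4(1) gives $e^{-U(\omega)}\le\operatorname{Tr}\omega W''$.

**Dominating $W''$.** Expand
$$W''=W+E-(PW+WP)-(PE+EP)+P(W+E)P+P.$$
We bound the terms using (A1) and the inequality $\pm(ST^\dagger+TS^\dagger)\le SS^\dagger+TT^\dagger$.

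For $Y=X+K$, this inequality gives $RYC^\dagger+CYR^\dagger\le R|Y|R^\dagger+C|Y|C^\dagger$. Hence
$$E\le-2\Lambda(RKC^\dagger+CKR^\dagger)+4\Lambda RK^2R^\dagger+12\Lambda CK^2C^\dagger.$$
It also gives
$$-(PW+WP)\le\Lambda P+\Lambda VPV,\qquad-(PE+EP)\le4\Lambda P+E^2/(4\Lambda).$$
Since $E$ is a sum of three terms and $X^4\le X^2$,
$$E^2/(4\Lambda)\le3\Lambda(RX^2R^\dagger+2CX^2C^\dagger)\le12\Lambda RK^2R^\dagger+24\Lambda CK^2C^\dagger.$$
Finally, $\|E\|\le6\Lambda$ gives $P(W+E)P+P\le8\Lambda P$.

Adding these bounds and using $P\le4K^2$ yields $W''\le\widetilde W$. Thus $e^{-U(\omega)}\le F(\omega)$.

Proposition III.2, whose proof does not use this theorem, gives discriminators with $F(\omega)\le e^{\varepsilon-U^\varepsilon(\omega)}$. Letting $\varepsilon\downarrow0$ proves the formula for the infimum. ∎

## Appendix B: Proof of Proposition III.2

Put $\alpha=\rho_A$, $\eta=\varepsilon/2$, and $\beta=\log(16/\eta)$. Consider the convex program
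$$v=\inf\big\{\operatorname{Tr}\rho W_z+\eta\Lambda:\ z\in\mathcal Z,\ \ W_z\le\Lambda I,\ \ H_z\ge-\beta I,\ \ \operatorname{Tr}_A[\alpha H_z]\ge0\big\}.\tag{B1}$$
The spectral witness $(I,eI)$ with $\Lambda=3$ is strictly feasible, and $v\ge0$. Lagrange duality under Slater's condition [18] gives multipliers $\Delta,\Theta,\sigma\ge0$ for the three constraints. The infimum over $\Lambda$ forces $\operatorname{Tr}\Delta=\eta$. By Lemma II.5, the infimum over $z$ gives
$$v=\Psi(\alpha\otimes\sigma+\Theta,\,\rho+\Delta)-\beta\operatorname{Tr}\Theta.$$

The function $\Psi$ is subadditive in its first argument, because $\operatorname{Tr}\xi_i\log(\xi_1+\xi_2)\ge\operatorname{Tr}\xi_i\log\xi_i$. The witness $(-\beta I,e^{-\beta}I)$ gives
$$\Psi(\Theta,\rho+\Delta)-\beta\operatorname{Tr}\Theta\le(1+\eta)e^{-\beta}\le\eta/8.$$
Together with (3), this shows that $v\le e^{-D_0}+\eta/8$, where $D_0=D(\alpha\otimes\hat\sigma\Vert\rho+\Delta)$ and the state $\hat\sigma$ minimizes this divergence.

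Define the state
$$\rho'=\frac{\rho+\Delta+\Delta_A\otimes\hat\sigma}{1+2\eta}.$$
It is within trace distance $\varepsilon$ of $\rho$, and its marginal is $(\alpha+2\Delta_A)/(1+2\eta)$. Joint convexity and homogeneity of $D$ give
$$(1+2\eta)U(\rho')\le D_0+D(2\Delta_A\otimes\hat\sigma\Vert\Delta_A\otimes\hat\sigma)=D_0+2\eta\log2.$$
Hence $D_0\ge U^\varepsilon(\rho)-\varepsilon$.

Choose a feasible $(z,\Lambda)$ whose objective is at most $v+\eta/8$. The last constraint of (B1) and Lemma II.4(2) imply $\Lambda\ge1$. Therefore
$$\operatorname{Tr}\rho W_z+\tfrac34\eta\Lambda\le e^{\varepsilon-U^\varepsilon(\rho)}\le e.$$
In particular $\Lambda\le16/\eta$, so $-\beta I\le H_z\le\beta I$.

Put $H=H_z-\operatorname{Tr}_A[\alpha H_z]$. Then $H\le H_z$, $K_\rho=0$, and $\|H\|\le2\beta$. ∎

## Appendix C: Proof of Theorem IV.1

We use the following form of the indistinguishability principle of [12,13]. Below, $\psi$ also denotes the projector onto a unit vector.

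**Lemma C.1.** Let $\psi_1,\psi_2,\ldots$ be independent Haar-random vectors in $\mathbb C^D$. Suppose that each copy is prepared by drawing $j$ indices from a fixed distribution and applying a channel, which may depend on those indices, to the corresponding $j$ vectors. Consider a protocol on $N$ copies with only classical memory between rounds. Redrawing all vectors before each round changes its outcome distribution by at most $(jN)^2/(2D)$ in total variation.

*Proof.* Condition on all indices. The probability of a transcript is a product $\prod_tf_t$ over rounds. Each $f_t$ is a sum of squared moduli of polynomials that are homogeneous in each vector.

Bombieri's inequality [19] states that $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$ for homogeneous polynomials in independent standard complex Gaussians. A standard Gaussian vector in $\mathbb C^D$ has independent length and direction. The $2n$-th moment of its length is $D(D+1)\cdots(D+n-1)$, which lies in $[D^n,D^ne^{n^2/(2D)}]$. Passing to unit vectors therefore gives
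$$\mathbb E\prod_tf_t\ge e^{-(jN)^2/(2D)}\prod_t\mathbb Ef_t.$$
This pointwise comparison implies the claim. ∎

### 1. Part (a)

For Haar-random $\psi\in\mathbb C^d$ and $\lambda\in(0,1)$, let
$$\omega_\psi=\psi\otimes\big((1-\lambda)\psi+\lambda I/d\big),\qquad\rho=\mathbb E\,\omega_\psi.$$
Every $\omega_\psi$ has $U=0$. By Lemma C.1 with $j=2$, certifying a positive value on $\rho$ requires $2N^2/d\ge1/3$.

The eigenvalues of $d^2\rho$ lie in $[\lambda,2]$. They equal $\lambda$ on the antisymmetric subspace, which has relative dimension at least $1/4$. Unitary invariance and (1) show that the optimal product reference is $I/d^2$. Hence
$$U^M(\rho)=U(\rho)\ge\tfrac14\log(1/\lambda)-\log2,$$
which is at least $u$ for a suitable $\lambda=\lambda(u)$.

### 2. Part (b)

**A hiding cell.** Let $\mathcal P$ be the set of nonidentity Pauli operators on $q$ qubits. Each half of a cell consists of a classical register $\mathbb C^{\mathcal P}$ and $q$ qubits, so it has dimension $m=|\mathcal P|2^q$. For $\theta=(\mathsf P,\mathsf Q,c)\in\mathcal P^2\times\{\pm1\}$ and $g=\pm1$, define
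$$a_\theta=|\mathsf P\rangle\langle\mathsf P|\otimes\frac{I+c\,\mathsf Q}{2^q},\qquad b_{\theta,g}=|\mathsf Q\rangle\langle\mathsf Q|\otimes\frac{I+gc\,\mathsf P}{2^q}.$$
For uniform $\theta$, each half is maximally mixed, and $\mathbb E\,a_\theta\otimes b_{\theta,g}=\chi_g$, where
$$\chi_g=\frac{I+g\Gamma}{m^2},\qquad\Gamma=\sum_{\mathsf P,\mathsf Q}\big(|\mathsf P\rangle\langle\mathsf P|\otimes\mathsf Q\big)\otimes\big(|\mathsf Q\rangle\langle\mathsf Q|\otimes\mathsf P\big).$$
We use the notation $\chi_g$ for all $g\in[-1,1]$. These states are separable. Also, $\Gamma^2=I$ and both partial traces of $\Gamma$ vanish.

We claim that a measurement that acts on one half and then, depending on the outcome, on the other distinguishes $\chi_g$ from $\chi_0$ with total variation at most $2^{-q/2}$.

For $E\ge0$ on the first half, write $E_{\mathsf P}=\langle\mathsf P|E|\mathsf P\rangle$. The Pauli expansion gives
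$$\sum_{\mathsf Q\in\mathcal P}(\operatorname{Tr}E_{\mathsf P}\mathsf Q)^2\le(2^q-1)(\operatorname{Tr}E_{\mathsf P})^2.$$
For $0\le E'\le I$ on the second half, Cauchy–Schwarz then gives
$$|\operatorname{Tr}(E\otimes E')\Gamma|\le2^q\sum_{\mathsf P,\mathsf Q}|\operatorname{Tr}E_{\mathsf P}\mathsf Q|\le2^{-q/2}m\operatorname{Tr}E.$$
Summing over the first POVM proves the claim. The two halves play symmetric roles.

**The target.** Fix $L\ge2$ and $q=2\lceil\log_2L\rceil$. Each of $A$ and $B$ consists of a label in $\{1,\ldots,L\}$ and $L$ half-cells. Thus $d=Lm^L$ and $\log d=O(L\log L)$.

Let $G$ read the labels $x$ of $A$ and $y$ of $B$, and apply $\Gamma$ to half-cell $y$ of $A$ and half-cell $x$ of $B$. Put
$$\rho=(I+\gamma G)/d^2,\qquad-\tfrac12\log(1-\gamma^2)=u,\qquad0<\gamma<1.$$
Since $G^2=I$ and its partial traces vanish, (1) gives the optimal reference $I/d^2$ and $U^M(\rho)=U(\rho)=u$.

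**The impostor.** Draw a table $\boldsymbol\theta=(\theta_{xy})$ with independent uniform entries, once for the whole experiment. To prepare a copy of $\omega_{\boldsymbol\theta}$, draw independent uniform labels $x,y$ and a uniform sign $j$. Then draw independent signs $g_1,\ldots,g_L$, where $g_x$ has mean $\gamma$ and every other $g_{x'}$ has mean $j\gamma$. Output
$$\Big(|x\rangle\langle x|\otimes\bigotimes_{y'}a_{\theta_{xy'}}\Big)_A\otimes\Big(|y\rangle\langle y|\otimes\bigotimes_{x'}b_{\theta_{x'y},\,g_{x'}}\Big)_B.$$
The state of $A$ does not depend on $j$. Given $j=+1$, the signs are independent of $x$, so the joint state is product. By (2), $U(\omega_{\boldsymbol\theta})\le\log2$ for every table.

**Indistinguishability.** The labels $(x_i,y_i)_{i\le N}$ have the same law under both sources. Except with probability $N^2/L$, the $x_i$ are distinct and the $y_i$ are distinct. Condition on such labels and on all signs, writing $g^{(l)}$ for the signs of copy $l$.

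Each table entry now occurs at most once among the $A$ systems and at most once among the $B$ systems. Averaging over the table gives a tensor product of $N^2$ cells and maximally mixed registers. Cell $(i,l)$ consists of half-cell $y_l$ of $A_i$ and half-cell $x_i$ of $B_l$. Its state is $\chi_g$ with $g=g^{(l)}_{x_i}$.

Replace by $\chi_0$, one at a time, every cell whose halves are measured in different rounds. At each step the other cells are separable, so we may condition on their halves being in product states. The protocol then acts on the chosen cell by measuring one half and later the other. Each replacement therefore changes the outcome law by at most $2^{-q/2}\le1/L$.

Now average over the signs. Cell $(l,l)$ has a sign of mean $\gamma$. If copy $i\ne l$ is in the same round as copy $l$, then $g^{(l)}_{x_i}$ has mean zero and is independent of $g^{(l)}_{x_l}$. There is at most one such $i$, and different copies have independent signs. The resulting state has $\chi_\gamma$ in each cell $(l,l)$ and is otherwise maximally mixed. This is exactly $\rho^{\otimes N}$ conditioned on the labels.

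The outcome laws under the two sources thus differ by at most $2N^2/L$. Certifying a value above $\log2$ requires
$$N\ge\sqrt{L/6}=\Omega\big(\sqrt{\log d/\log\log d}\big).$$

**The three-copy bounds.** For the targets in (a) and (b), use the spectral discriminator with $H=-\log(d^2\rho)-U(\rho)I$. It has $K_\rho=0$ and $\operatorname{Tr}\rho W=e^{-U(\rho)}$, and its norms are bounded in terms of $u$. Hence (5) certifies $U(\rho)-\varepsilon$ with $O_u(\varepsilon^{-2})$ copies.

### 3. Part (c)

Let $d=D^\ell$, with $\ell=\ell(u)$ chosen below. For unit vectors $\psi_1,\ldots,\psi_{18}\in\mathbb C^D$, put $\phi_x=\psi_x^{\otimes\ell}$ and
$$\rho=\frac1{18\cdot17}\sum_{x\ne y}\phi_x\otimes\phi_y.$$
The family consists of these states with $|\langle\psi_x|\psi_y\rangle|^2\le1/2$ for all $x\ne y$. Haar-random vectors satisfy this condition except with probability at most $\binom{18}22^{1-D}$.

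**Three copies.** Let $\Pi$ be the tensor product of the $\ell$ symmetric projectors on corresponding factors of $A$ and $B$. Use the spectral discriminator with $H=(u+1)(18\Pi-I)$. Then $O$ is a polynomial in $\Pi_{AB},\Pi_{A_1B},\Pi_{A_2B}$, with coefficients depending only on $u$.

On a product vector with labels $(x,x_1,x_2,y)$, these projectors act as the scalars $0,\delta_{x_1y},\delta_{x_2y}$, up to errors of norm $(3/4)^{\ell/2}$. The scalars $18\delta_{x_iy}-1$ are independent and have mean zero given $(x,y)$. Therefore
$$F(\rho)\le e^{-u-1}+O_u\big((3/4)^{\ell/2}\big)\le2e^{-u-1}$$
for a suitable $\ell$. Since $2/e<1$, (5) certifies $u$ with $O_u(1)$ copies.

**Two copies.** Let $\phi_*=\mathbb E\,\psi^{\otimes\ell}$ and $a=1/(6\sqrt{17})$. The impostor is $\sum p(x,y)\,\phi_x\otimes\phi_y$, with labels in $\{1,2,*\}$, Haar-random $\psi_1,\psi_2$, and nonzero probabilities
$$p(1,2)=p(2,1)=a,\qquad p(i,*)=p(*,i)=\tfrac16-a\quad(i=1,2),\qquad p(*,*)=\tfrac13+2a.$$
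The marginal of $p$ is $(\frac16,\frac16,\frac23)$, and $p(x,*)\ge p(x)/2$ for every $x$. By (2), the impostor has $U\le\log2$.

For both sources, the Haar average of two copies depends only on which non-star labels coincide. Labels never coincide within a copy. Each of the four possible coincidences between copies has probability $1/18=2(1/6)^2$ under both sources. Each of the two double coincidences has probability $1/(18\cdot17)=2a^2$. These probabilities determine the law of the coincidence pattern, so the two-copy averages are equal.

Applying Lemma C.1 to both sources with $j=2\ell$ bounds the distance between their outcome laws by $4\ell^2N^2/D$. For large $D$, this forces $N=\Omega(\sqrt D/\ell)=d^{\Omega_u(1)}$. ∎

## Appendix D: Proof of Theorem V.1

Replace $\Psi$ by
$$\Psi_s(\xi,\omega)=\tfrac1s\big[Q_s(\xi,\omega)-(1-s)\operatorname{Tr}\xi\big].$$
This function is continuous, homogeneous, and jointly concave. It is therefore the infimum of $\operatorname{Tr}\omega W-\operatorname{Tr}\xi H$ over its convex set of witnesses, all of which have $W\ge0$. It obeys data processing and satisfies $\Psi_s\le\operatorname{Tr}\omega$. Statements 2 and 3 of Lemma II.4 thus hold with the same proofs.

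For a state $\omega$, the maximum of $\Psi_s(\omega_A\otimes\sigma,\omega)$ over $\sigma\ge0$ is $e^{-E_s(\omega)}$. It is attained with $\operatorname{Tr}\sigma=e^{-E_s(\omega)}\le1$. We also use the Birman–Koplienko–Solomyak inequality [20],
$$\|X^p-Y^p\|_{1/p}\le\|X-Y\|_1^p\qquad(X,Y\ge0,\ 0<p<1).\tag{D1}$$

**Part (a).** Let $(H,W)$ be a witness with $\Lambda\ge\max\{1,\|W\|\}$, and let $\kappa>0$. Define $b$, $V$, and $J$ as in Section III. Let $P$ project onto the eigenvalues of $K_\omega$ below $-\kappa$, so that $P\le K_\omega^2/\kappa^2$.

The witness $(MHM,MWM+P)$ satisfies
$$\operatorname{Tr}_A[\omega_AMHM]\ge-\kappa I,\qquad MWM+P\le W+\Lambda(3P+VPV).$$
Hence, for every state $\omega$, the three-copy observable
$$O_s=\kappa I+W+\Lambda\kappa^{-2}(3J+VJV)$$
has mean at least $e^{-E_s(\omega)}$. Its mean on $\rho$ equals $\kappa+\operatorname{Tr}\rho W$ if $K_\rho=0$.

Put $\eta=(1-s)\varepsilon$ and run the program (B1) over the witnesses of $\Psi_s$, with $\beta$ chosen below. The tangent plane at $(I,I/2)$ is a witness with $H\succ0$, so the program is strictly feasible. Duality, Hölder's inequality, and (D1) give
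$$v\le\Psi_s(\alpha\otimes\sigma,\rho+\Delta)+\tfrac{2^s}s(\operatorname{Tr}\Theta)^{1-s}-\beta\operatorname{Tr}\Theta,\qquad\operatorname{Tr}\Delta=\eta.$$
The last two terms sum to at most $\eta/8$ for a suitable $\beta=O_s(\eta^{-s/(1-s)})$.

Let $\rho'=(\rho+\Delta)/(1+\eta)$, which is within trace distance $\varepsilon$ of $\rho$. Since $\alpha\le(1+\eta)\rho'_A$, operator monotonicity bounds the first term by $(1+\eta)^{1/s}e^{-E_s(\rho')}$. The last step of Appendix B now gives a witness with $K_\rho=0$, $\|H\|\le\beta+\log\Lambda$, and
$$\operatorname{Tr}\rho W+\tfrac34\eta\Lambda\le\exp\big(\eta/s-E_s^\varepsilon(\rho)\big).$$
In particular, $\Lambda=O_s(1/\eta)$.

Take $\kappa=\eta/4$, so that $\|O_s\|=O(\Lambda b^2\eta^{-2})$. Estimating the mean of $O_s$ to within $\eta\Lambda/4$ as in (5) certifies $E_s^\varepsilon(\rho)-\eta/s$ with $O(b^4\eta^{-6}\log(1/\delta))$ copies. Multiplying by $s/(1-s)$ proves (a).

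**Part (b).** Use the target and impostor of Appendix C.2, with $\gamma$ chosen below. The impostor satisfies $\omega\ge\frac12\omega_A\otimes\sigma$ for some state $\sigma$, so $E_s(\omega)\le\log2$. For the target,
$$E_s(\rho)=-\frac1s\log\frac{(1+\gamma)^s+(1-\gamma)^s}2\ \longrightarrow\ \frac{1-s}s\log2\qquad(\gamma\to1).$$
If $s<1/2$, we may therefore fix $\gamma$ with $E_s(\rho)>\log2$. Choose $u_s$ strictly between $\frac s{1-s}\log2$ and $I_s(\rho)$. The two-copy lower bound follows from Appendix C.2.

By (D1) and Hölder's inequality, $\max_\sigma Q_s$ changes by at most $(2\varepsilon)^s+(2\varepsilon)^{1-s}$ within trace distance $\varepsilon$, in every dimension. Part (a), with a sufficiently small constant $\varepsilon$, thus certifies $u_s$ with $O_s(1)$ copies. ∎
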